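# A Square-Root Clearance Law for All-Pairs Safety of Arbitrarily Long Constant-Spacing Columns of Non-Holonomic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a condition on the leader's route under which a communication-free column of unicycles of any length is safe, and shows that the condition is sharp up to a factor of two. Each follower senses only its predecessor and keeps it directly ahead at distance $L$. Sensing is exact and the column starts aligned. Suppose the route has turning radius at least $R$, and any two of its points at arc length $l\ge\pi R$ are at least $\max\{2R,\lambda\sqrt{Ll}\}$ apart, where $R/L$ exceeds a constant depending only on $\lambda$. For every $\lambda>0$, no follower reverses, the inputs are bounded independently of the number of robots, and follower $n$ has curvature $O(1/\max\{R,Ln^{1/5}\})$. For $\lambda>1$, no two robots ever come closer than $L$. For $\lambda<1/2$, some such routes make the leader collide with a follower. No bounded spacing policy lowers the exponent $1/2$, as long as followers drive directly toward their predecessors. The main tool is a two-point Lyapunov functional that is dissipated from each robot's path to the next.

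## I. Introduction

In a communication-free column, each robot reacts only to the one in front. On a straight road, safe spacing between neighbors keeps all robots apart. In the plane it does not. Every follower cuts its predecessor's corners, so a long column can tighten until it jackknifes, or sweep across robots that it never senses.

Bohara and Farzan [1] derived closed-form formation laws for unicycles. They proved safety along each sensing edge, assuming feasible inputs, and string stability on straight lines. They left open curved motion, a priori input feasibility, and pairs not joined by an edge. Related results have at least one of four restrictions:

- (i) All-pairs safety is obtained by sensing every nearby robot [2].
- (ii) Planar guarantees cover successive vehicles only [3].
- (iii) Nonlinear safety and string stability are proved for longitudinal motion [4], [5].
- (iv) Followers track a recorded path [6]–[8], and lateral error propagation is analyzed in linearized models [6], [7].

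We are not aware of an all-pairs guarantee, uniform in the number of robots, for memoryless predecessor following on routes with unrestricted heading.

A curvature bound cannot supply such a guarantee. Behind a leader circling at radius $R$, trailer $n$ settles at radius $\sqrt{R^2-nL^2}$ (see, e.g., [9]), so no steady motion exists for $n>R^2/L^2$. The route must also keep away from itself, and this paper determines by how much. For an initially aligned column with constant spacing and exact sensing, the main contributions are:

i. **Nonlinear string stability.** If the route has square-root self-clearance and $R/L$ is large, every follower's path has such clearance too. Curvature tends to zero down the column, and the inputs are uniformly bounded (Theorem 1, Proposition 1).

ii. **All-pairs safety without extra edges.** If moreover the clearance coefficient $\lambda$ exceeds $1$, all robots stay at least $L$ apart (Theorem 2).

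iii. **Sharpness.** Collisions occur on some routes for every $\lambda<1/2$. With a smaller constant, the obstruction applies to every bounded spacing policy that aims at the predecessor, including time headway (Theorem 3).

Pursuit and towing are known to shorten paths [10], [11], and formally one link performs one step of curve shortening flow. For that flow, Huisken [12] and Andrews and Bryan [13] compare chord with arc length by a maximum principle. We borrow their comparison, but the pointwise argument does not transfer. A link also produces a third-order term, which has opposite signs on strands traveled in opposite directions. We control it with a repulsive double integral, in the spirit of knot energies [14]. Lemma 2 below follows the principle that flatness implies regularity [15]. The identity behind Theorem 2 is a discrete form of the shrinking-circle computation used in [16].

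## II. Problem Description

### A. Column Formation

Robot $0$ is the leader, and robot $n\ge1$ follows robot $n-1$. The robots obey
$$\dot p_n=v_ne_n,\qquad e_n=(\cos\theta_n,\sin\theta_n),\qquad \dot\theta_n=\omega_n,$$
and $u_n=\dot v_n$ denotes acceleration. No robot is affected by those behind it, so we treat all column lengths at once.

A *path* is a unit-speed curve $\gamma:\mathbb R\to\mathbb R^2$ with Lipschitz tangent that is straight for all sufficiently negative arc length. The leader moves along a path $\gamma_0$, its *route*, with any Lipschitz speed $v_0(t)\ge0$. It may stop anywhere. The robots start on the initial ray, aligned with it and spaced by $L$.

### B. Predecessor-Follower Dynamics

Let $(d_x,d_y)$ and $(v_x^p,v_y^p)$ be the predecessor's position and velocity in the follower's frame. Then
$$\dot d_x=v_x^p-v+d_y\omega,\qquad \dot d_y=v_y^p-d_x\omega. \tag{1}$$
The follower measures these quantities on board and applies
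$$\omega=\frac{v_y^p+g\,d_y}{d_x},\qquad v=v_x^p+d_y\omega+g(d_x-L),\qquad g>0. \tag{2}$$
These are the formulas of [1] with zero lateral setpoint, zero time headway and exact velocity estimates. They keep $(d_x,d_y)=(L,0)$. With $\psi_n=\theta_{n-1}-\theta_n$, the closed loop is
$$p_{n-1}=p_n+Le_n,\qquad v_n=v_{n-1}\cos\psi_n,\qquad L\omega_n=v_{n-1}\sin\psi_n. \tag{3}$$
This is also the model of a tractor with on-axle trailers.

### C. String Stability

For arc-length parameters $x<y$ of a path with curvature $\kappa$, write
$$l=y-x,\qquad d=|\gamma(y)-\gamma(x)|,\qquad E=\int_x^y\kappa^2\,ds.$$

*Definition 1.* A path is *$(R,\lambda)$-clear* if $|\kappa|\le1/R$ and
$$d\ge\max\{2R,\lambda\sqrt{Ll}\}\quad\text{whenever } l\ge\pi R. \tag{4}$$

The heading is unrestricted, so hairpins, meanders and double spirals are allowed. We call the column *string stable* on clear routes if all follower paths $\gamma_n$ are clear with constants that do not degenerate as $n\to\infty$.

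Two elementary bounds will be used. If $|\kappa|\le1/r$ and $l\le\pi r$, projection on the middle tangent gives
$$d\ge2r\sin\frac l{2r}\ge\max\Big\{\frac{2l}{\pi},\;l-\frac{l^3}{24r^2}\Big\}. \tag{5}$$
Cauchy–Schwarz and projection on the tangent at $x$ give, for $x\le s\le y$,
$$|\theta(s)-\theta(x)|^2\le(s-x)E,\qquad E\ge4(l-d)/l^2. \tag{6}$$

## III. Lyapunov-Based Safety Analysis

In the lemmas and in all proofs, lengths are scaled so that $L=1$. The letter $C$ denotes absolute constants.

### A. Propagation Along One Link

***Lemma 1.*** *Suppose the predecessor travels a path with curvature $|\kappa^p|\le1/r$, where $r\ge2$. Then $|\psi|\le\arcsin(1/r)$. The follower moves forward along a path that does not depend on the timing, with $\kappa=\tan\psi$ and $|\kappa|\le(r^2-1)^{-1/2}$.*

*Proof.* In the predecessor's arc length, (3) gives $\psi'=\kappa^p-\sin\psi$, with $\psi=0$ initially. The stated interval is invariant, and the rest follows from (3). ∎

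Let $\gamma$ be the follower's path, and parametrize the predecessor's path as
$$\Gamma(s)=\gamma(s-1)+\gamma'(s-1)=\gamma(s)-\xi(s),\qquad \xi(s)=\int_0^1u\,\gamma''(s-u)\,du. \tag{7}$$
Then $|\Gamma'(s)|^2=1+\kappa(s-1)^2$ and $|\xi|\le1/2$. The arc $\tilde l$ and chord $\tilde d$ between $\Gamma(x)$ and $\Gamma(y)$ therefore satisfy
$$\tilde l\ge l,\qquad |\tilde d-d|\le1. \tag{8}$$

Lemma 1 loses a little turning radius at every link. The next lemma recovers it when chords are nearly as long as arcs.

***Lemma 2.*** *There is an absolute $\delta\in(0,1/10]$ such that the following holds for all large $r$, with $k=\lfloor r^2/100\rfloor$. Suppose $\gamma_{m-k},\dots,\gamma_m$ satisfy $|\kappa|\le3/r$, and every arc of $\gamma_{m-k}$ of length $r$ has chord at least $(1-2\delta)r$. Then $\gamma_m$ satisfies $|\kappa|\le1/r$.*

*Proof.* Let $g_0$ be the Dirac mass, and let $g_{j+1}(s)=s^je^{-s}/j!$ on $s\ge0$. Then $g_{j+1}'=g_j-g_{j+1}$, and $g_{j+1}$ is a unimodal density with mode $j$. Put $\|\gamma\|_j=\sup|g_j*\kappa|$ and $K=3/r$. We claim that across one link
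$$\|\gamma\|_j\le\|\Gamma\|_{j+1}+\tfrac76K^3. \tag{9}$$

As a function of the follower's arc length $s$, the predecessor's heading is $\Theta=\theta+\psi$, and its arc length $\varsigma(s)$ satisfies $1\le\varsigma'\le1+K^2/2$. We have
$$g_j*\kappa-g_{j+1}*\Theta'=(g_j-g_{j+1})*(\kappa-\arctan\kappa),$$
which has modulus at most $\frac23K^3$. Moreover,
$$(g_{j+1}*\Theta')(z)=\int g_{j+1}(z-s)\,\kappa^p\,d\varsigma.$$
Let $z'=\varsigma(z-j)+j$. Unimodality gives $g_{j+1}(z'-\varsigma(s))\le g_{j+1}(z-s)$, and the $d\varsigma$-integrals of these two kernels differ by at most $K^2/2$. Exchanging the kernels costs at most $K^3/2$, which proves (9).

Now take an arc of $\gamma_{m-k}$ of length $r$. If some tangent made an angle above $1/40$ with the chord, the angle would exceed $1/80$ on a subarc of length $r/240$. This is impossible once $2\delta<(1-\cos\frac1{80})/240$. Hence $|\theta(s)-\theta(s')|\le(1+|s-s'|/r)/20$ along this path. Integrating by parts,
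$$\|\gamma_{m-k}\|_k\le\frac1{20}\int|g_k'(s)|\Big(1+\frac{|s-k+1|}r\Big)ds=\frac{2\max g_k+1/r}{20}\le\frac1{2r},$$
since $\max g_k\le(2\pi(k-1))^{-1/2}$. Iterating (9) gives $\|\gamma_m\|_0\le\frac1{2r}+\frac76kK^3<\frac1r$. ∎

### B. Two-Point Lyapunov Functional

Fix $\beta=10^{-3}$ and $\mu=\delta^2/400$. A *profile* is a positive concave $C^2$ function $\Phi$ on an interval $[l_0,\infty)$, $l_0>0$, such that
$$0<\Phi'\le1-200\mu,\qquad S\triangleq l\Big(\frac{\Phi'}\Phi-\frac{\Phi''}{\Phi'}\Big)\le1+\tfrac35(1-\Phi'). \tag{10}$$
For $z\in\mathbb R^2$ and $0<\epsilon\le\beta$, let $\chi(x)=e^{-\epsilon|\gamma(x)-z|}$ and $\Omega=\{(x,y):l\ge l_0\}$. Define
$$f=\chi(x)\,e^{\beta(\Phi(l)-d)},\qquad V(\gamma)=\iint_\Omega f\,dx\,dy,\qquad\Lambda(\gamma)=\int\chi\,dx. \tag{11}$$
Thus $V$ penalizes pairs near $z$ whose chord falls below the profile. The next lemma is the central estimate.

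***Lemma 3.*** *Let $\Gamma,\gamma$ be consecutive paths with $V(\Gamma),\Lambda(\gamma)<\infty$. Suppose that $\gamma$ satisfies*

- *$\kappa^2\le\beta\mu$;*
- *$d\ge\max\{\Phi(l)/(1+\mu),\,12/(\beta\mu)\}$ on $\Omega$;*
- *$d\ge\Phi(l)$ when $l=l_0$.*

*Then, with $f$ and $E$ computed on $\gamma$,*
$$\iint_\Omega f\,\Big(1+\frac{\beta\mu}2\Phi'(l)E\Big)\le(1+C\epsilon)V(\Gamma)+C\Lambda(\gamma). \tag{12}$$

*Proof.* Write $b=\Phi'(l)$, $K=\sup|\kappa|$, $w=(\gamma(y)-\gamma(x))/d$ and $\bar\kappa(s)^2=\int_{s-1}^s\kappa^2$.

*Step 1: comparing integrands.* Let $\tilde f$ be the integrand of $V(\Gamma)$ in the parametrization (7), including the factor $|\Gamma'(x)||\Gamma'(y)|$. Put $X=\log(\tilde f/f)$. By (8),
$$V(\Gamma)\ge\iint_\Omega fe^X\ge\iint_\Omega f(1+X).$$
Also $X\ge-2\beta$, so $V(\gamma)\le CV(\Gamma)$. Write $F\succeq G$ when
$$\iint_\Omega fF\ge\iint_\Omega fG-C\big(\epsilon V(\gamma)+\Lambda(\gamma)\big).$$
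It suffices to prove $2X\succeq\beta\mu bE$.

By (10), $l^2\Phi'(l)$ is nondecreasing. Since $\tilde l\le(1+K^2/2)l$, we get $\Phi'(\tilde l)\ge(1-K^2)b$. Concavity then gives
$$\Phi(\tilde l)-\Phi(l)\ge\tfrac12(1-K^2)^2\,b\int_{x-1}^{y-1}\kappa^2\ge\tfrac12\big((1-\mu)bE-\bar\kappa(y)^2\big).$$
Further, $|\xi|\le\bar\kappa$ and
$$\tilde d\le d-w\cdot(\xi(y)-\xi(x))+|\xi(y)-\xi(x)|^2/(2d).$$
Together these yield
$$\begin{aligned}2X\ge{}&(1-\beta)\big(\kappa(x-1)^2+\kappa(y-1)^2\big)+2\beta\,w\cdot(\xi(y)-\xi(x))\\&+\beta(1-\mu)bE-3\beta\big(\bar\kappa(x)^2+\bar\kappa(y)^2\big)-\epsilon.\end{aligned} \tag{13}$$

The function $\log f$ is $3\beta$-Lipschitz in each variable, and $f\le C\chi$ for $l_0\le l\le l_0+1$. Translating one variable by at most $1$ therefore gives
$$\kappa(x-1)^2\succeq e^{-3\beta}\kappa(x)^2,\qquad e^{3\beta}\kappa(x)^2\succeq\bar\kappa(x)^2, \tag{14}$$
and likewise for $y$. Finally, split
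$$2\xi=\gamma''+\zeta',\qquad\zeta(s)=\int_0^1(u^2-1)\gamma''(s-u)\,du,\qquad|\zeta|\le\bar\kappa.$$

*Step 2: the term $\gamma''$.* Let $Z=d-\Phi(l)$, so that $Z_x=b-w\cdot\gamma'(x)$ and $Z_y=w\cdot\gamma'(y)-b$. Put
$$\sigma=\gamma'(x)\cdot\gamma'(y)=\cos2h,\qquad h\in[0,\pi/2],\qquad q=\cos h.$$
Choose orthonormal $\mathbf m,\mathbf n$ such that $\gamma'(y)=q\mathbf m+\mathbf n\sin h$ and $\gamma'(x)=q\mathbf m-\mathbf n\sin h$. Then
$$\begin{aligned}Q&\triangleq Z_x^2+2\sigma Z_xZ_y+Z_y^2=q^2(Z_x+Z_y)^2+\sin^2h\,(Z_y-Z_x)^2\\&=4\sin^2h\,|qw-b\mathbf m|^2\ge4\sin^2h\,(q-b)^2.\end{aligned} \tag{15}$$
Completing squares shows that $\sqrt Q$ bounds each of $|Z_x+\sigma Z_y|$, $|Z_y+\sigma Z_x|$, $|Z_x|\sin2h$ and $|Z_y|\sin2h$. Also $|\sigma_x|=|\kappa(x)|\sin2h$ and $|\sigma_y|=|\kappa(y)|\sin2h$.

If $a_1,a_2$ are the signed angles from $w$ to the two tangents, then $\sin^2a_1-2\sigma\sin a_1\sin a_2+\sin^2a_2=\sin^22h$. Differentiation thus gives
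$$Z_{xx}+2\sigma Z_{xy}+Z_{yy}=w\cdot(\gamma''(y)-\gamma''(x))+\frac{\sin^22h}d-4\Phi''\sin^2h.$$

Apply the divergence theorem on $\Omega$ to the field $f\,(Z_x+\sigma Z_y,\ \sigma Z_x+Z_y)$. The field and its divergence are bounded by the integrable function $Cf$, and the boundary flux is $O(\Lambda)$. The divergence equals
$$f\big[Z_{xx}+2\sigma Z_{xy}+Z_{yy}+\sigma_xZ_y+\sigma_yZ_x-\beta Q+O(\epsilon)\big].$$
Hence
$$w\cdot(\gamma''(y)-\gamma''(x))\succeq\beta Q-\sqrt Q\,\big(|\kappa(x)|+|\kappa(y)|\big)-\frac{\sin^22h}d+4\Phi''\sin^2h. \tag{16}$$

*Step 3: the term $\zeta'$.* Apply the same argument to the field $f\,(w\cdot\zeta(y))\,(\sigma,1)$. Its divergence is
$$f\,w\cdot\zeta'(y)+f\,\zeta(y)\cdot\Big[\big(\sigma_x-\beta(Z_y+\sigma Z_x)+O(\epsilon)\big)w+w_y+\sigma w_x\Big].$$
Since $|w_y+\sigma w_x|\le|\gamma'(y)-\sigma\gamma'(x)|/d=\sin(2h)/d$, Young's inequality gives
$$w\cdot\zeta'(y)\succeq-\tfrac12\Big(3\bar\kappa(y)^2+\kappa(x)^2+\beta^2Q+\frac{\sin^22h}{d^2}\Big). \tag{17}$$
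The field $f\,(w\cdot\zeta(x))\,(1,\sigma)$ gives the same bound for $-w\cdot\zeta'(x)$, with $x$ and $y$ exchanged.

Let $P=\beta^2Q+\kappa(x)^2+\kappa(y)^2$, and note that $\beta\sqrt Q\,(|\kappa(x)|+|\kappa(y)|)\le P/\sqrt2$. Combining (13), (14), (16) and (17),
$$2X\succeq\Big(1-\frac1{\sqrt2}-10\beta\Big)P+\beta\Big[(1-\mu)bE-(1+\mu)\frac{\sin^22h}d+4\Phi''\sin^2h\Big]. \tag{18}$$
The coefficient of $P$ exceeds $1/4$.

*Step 4: the sign.* By (6) and $h^2/\sin^2h\ge1+h^2/3$,
$$E\ge\frac{4h^2}l\ge\frac{4\sin^2h}l\Big(1+\tfrac23(1-q)\Big).$$
With (15), the right side of (18) is therefore at least $\beta\mu bE+4\beta D\sin^2h$, where
$$D=\frac\beta4(q-b)^2-(1+\mu)\frac{q^2}d+\Phi''+(1-2\mu)\frac bl\Big(1+\tfrac23(1-q)\Big).$$
Use $q^2\le(1+\mu)b^2+(1+1/\mu)(q-b)^2$, $\ |q-b|\le\mu+(q-b)^2/\mu$, and $\Phi/(1+\mu)\le d\le l$. This gives
$$D\ge\Big(\frac\beta4-\frac3{\mu d}\Big)(q-b)^2+\frac bl\Big[(1-2\mu)\big(1+\tfrac23(1-b)\big)-\mu-(1+\mu)^3S\Big].$$
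The first term is nonnegative by assumption. By (10), the bracket is at least $(1-b)/15-11\mu\ge0$. ∎

### C. String Stability

***Theorem 1.*** *Let $\lambda>\lambda'>0$. There is $R_*=R_*(\lambda,\lambda')$ such that the following holds for the column of Section II. If the route is $(R,\lambda)$-clear and $R\ge R_*L$, then no follower reverses, and every path $\gamma_n$ is $(\delta R_n,\lambda')$-clear, where*
$$R_n=\max\{R,\,Ln^{1/5}\}$$
*and $\delta$ is the absolute constant of Lemma 2.*

*Proof.* Throughout, $R$ is large in terms of $\lambda$ and $\lambda'$ only. Put $\lambda_1=(\lambda+\lambda')/2$ and $l_n=\delta^2R_n$, and define
$$\Psi(l)=\lambda_1\sqrt l,\qquad\Phi_n(l)=2R_n\big(1-(1+l/R_n)^{-1/2}\big).$$
For $l\le R_n$,
$$\Phi_n'\le1-\frac l{2R_n},\qquad1-\frac{3l}{4R_n}\le\frac{\Phi_n}l\le1-\frac l{4R_n}. \tag{19}$$
Both functions are profiles on $[l_n,\infty)$. Indeed, $S=1$ for $\Psi$. For $\Phi_n$, setting $t=(1+l/R_n)^{-1/2}$ gives $\Phi_n'=t^3$ and
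$$S-1=(1-t)(\tfrac12+t)\le\tfrac35(1-t^3).$$

We prove by induction that $\gamma_n$ satisfies
$$|\kappa|\le\frac1{\delta R_n},\qquad d\ge\max\{\Phi_n(l),\Psi(l)\}-\sqrt{R_n}\quad\text{for } l\ge l_n. \tag{$H_n$}$$
The route satisfies the stronger bound $d\ge\max\{\Phi_0(l),\lambda\sqrt l\}$ for $l\ge l_0$. This follows from (4), (5), and $\sin(s/2)\ge1-(1+s)^{-1/2}$ on $[0,\pi]$. Now assume $H_0,\dots,H_{m-1}$.

*Step 1: Lemma 3 applies.* Let $1\le n\le m$. By Lemma 1 and (8), $\gamma_n$ satisfies $|\kappa|\le2/(\delta R_{n-1})$ and
$$d\ge\max\{\Phi_{n-1},\Psi\}-\sqrt{R_{n-1}}-1\ge l_{n-1}/2\qquad\text{for } l\ge l_{n-1}.$$
At $l=l_{n-1}$, (5) and (19) give $d\ge(1-\delta^2/6)l\ge\max\{\Phi_{n-1},\Psi\}$. So the three conditions of Lemma 3 hold on $[l_{n-1},\infty)$ for both $\Phi_{n-1}$ and $\Psi$.

*Step 2: polynomial bounds.* Set $M=R_m$ and $\epsilon=M^{-5}$, so that $m\epsilon\le1$. Fix any $z$. Let $A_n$ and $B_n$ be the values of $V(\gamma_n)$ for the profiles $\Phi_n$ and $\Psi$ on $[l_n,\infty)$.

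By (4), the route has length at most $\pi R+4\rho^2/\lambda^2$ inside any disc of radius $\rho$. Hence $\Lambda(\gamma_0)\le\pi R+8/(\lambda\epsilon)^2$. By (7), $\Lambda$ grows by at most a factor $e^\epsilon$ per link, so $\Lambda(\gamma_n)\le M^{11}$ for $n\le m$. Also
$$B_0\le\Lambda(\gamma_0)\int_{l_0}^\infty e^{-\beta(\lambda-\lambda_1)\sqrt l}\,dl\le M^{11}.$$
Lemma 3 gives $B_n\le(1+C\epsilon)B_{n-1}+CM^{11}$. Thus $B_n\le M^{17}$ for $n\le m$.

To bound $A_n$, divide the pairs with $l\ge l_n$ into three classes.

- (a) $\Psi(l)\ge2R_n$. Here $\Phi_n\le\Psi$, so these pairs contribute at most $B_n$.
- (b) $\Psi(l)<2R_n$ and $d\ge\Phi_n(l)$. These contribute at most $4R_n^2\lambda_1^{-2}\Lambda(\gamma_n)\le M^{14}$.
- (c) $\Psi(l)<2R_n$ and $d<\Phi_n(l)$. This class is empty for $n=0$.

In class (c), concavity and (19) give $d\le(1-\delta^2/4)l$, so $E\ge\delta^2/l$ by (6). Since $l<4R_n^2/\lambda_1^2$, it follows that $\Phi_{n-1}'E\ge c(\lambda_1)R_n^{-7/2}$ with $c(\lambda_1)>0$. On the other hand,
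$$\Phi_n-\Phi_{n-1}\le2(R_n-R_{n-1})\le2R_n^{-4}.$$
Therefore $e^{\beta(\Phi_n-\Phi_{n-1})}\le1+\frac{\beta\mu}2\Phi_{n-1}'E$, and (12) bounds the contribution of class (c). Altogether,
$$A_0\le2M^{17},\qquad A_n\le(1+C\epsilon)A_{n-1}+2M^{17},$$
so $A_m\le M^{23}$.

*Step 3: the chord bound.* Given $(x,y)$ on $\gamma_m$ with $l\ge l_m$, choose $z=\gamma_m(x)$. The square $[x-1,x]\times[y,y+1]$ lies in $\Omega$, and $f\ge e^{-6\beta}f(x,y)$ on it. Hence
$$\max\{\Phi_m(l),\Psi(l)\}-d\le6+23\beta^{-1}\log M\le\sqrt M.$$

*Step 4: the curvature bound.* If $m\le R^2/2$, then $R_m=R$, and iterating Lemma 1 gives $|\kappa|\le\sqrt2/R$.

Otherwise $R_m^2\le2m$. Take $r=\delta R_m$ and $k=\lfloor r^2/100\rfloor\le m/2$. Then $R_{m-k}\ge\frac23R_m$, so $\gamma_{m-k},\dots,\gamma_m$ satisfy $|\kappa|\le3/r$. By $H_{m-k}$ and (19), arcs of $\gamma_{m-k}$ of length $r$ have chord at least
$$(1-\tfrac98\delta)r-\sqrt{R_m}\ge(1-2\delta)r.$$
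Lemma 2 gives $|\kappa|\le1/r$ on $\gamma_m$, which completes the induction.

Finally, let $l\ge\pi\delta R_n$. Then $H_n$ and (19) give $d\ge2\delta R_n$, and so $\lambda_1\sqrt l\le d+\sqrt{R_n}\le(\lambda_1/\lambda')d$. ∎

Theorem 1 involves no linearization. The curvature bound is amplified by at most an absolute factor over the whole column, and it tends to zero far from the leader. The input bounds follow.

***Proposition 1.*** *Under the assumptions of Theorem 1, for every $n$ and almost every time,*
$$0\le v_n\le v_0,\qquad|\omega_n|\le\frac{v_0}{\delta R_n},\qquad-|u_0|-\frac{Lv_0^2}{(\delta R)^2}\le u_n\le|u_0|+\frac{2v_0^2}L.$$

*Proof.* The first two bounds follow from (3) and Theorem 1. Let $\kappa_j$ be the current curvature of robot $j$, and let $K=1/(\delta R)$. Differentiating $v_n=v_0\prod_{j=1}^n\cos\psi_j$ gives
$$u_n=u_0\prod_{j=1}^n\cos\psi_j+v_n\Sigma,\qquad\Sigma=\sum_{j=1}^n\kappa_j(v_j\kappa_j-v_{j-1}\kappa_{j-1}).$$
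Since $2|\kappa_j\kappa_{j-1}|\le\kappa_j^2+\kappa_{j-1}^2$,
$$\Sigma\ge\tfrac12\sum_j\big[v_j\kappa_j^2-v_{j-1}\kappa_{j-1}^2-(v_{j-1}-v_j)\kappa_j^2\big]\ge-K^2v_0.$$
For small $K$ we have $v_{j-1}\kappa_j^2\le3(v_{j-1}-v_j)$, so
$$\Sigma\le\tfrac12K^2v_0+2\sum_jv_{j-1}\kappa_j^2\le\tfrac12K^2v_0+6(v_0-v_n).$$
Now use $v_n(v_0-v_n)\le v_0^2/4$. ∎

### D. All-Pairs Safety

Theorem 1 keeps each path away from itself. A collision involves two different paths, and the coefficient $\lambda$ enters here.

***Theorem 2.*** *For every $\lambda>1$ there is $R_*(\lambda)$ such that, on any $(R,\lambda)$-clear route with $R\ge R_*L$, the column of Section II satisfies*
$$|p_i(t)-p_j(t)|\ge L\qquad\text{for all } i\ne j\text{ and all } t.$$

*Proof.* Fix $\lambda'\in(1,\lambda)$ and put $c=\lambda'^2$. By Theorem 1 and (5), every arc of every $\gamma_i$ satisfies
$$d^2\ge\min\{4l^2/\pi^2,\,cl\}\ge cl-c^2. \tag{20}$$

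Timing is irrelevant, so let the leader move at unit speed from time $-\infty$. Fix $i$ and $t$. For $\tau\le t$, let $l(\tau)$ be the distance robot $i$ travels during $[\tau,t]$, and define
$$U_k(\tau)=|p_{i+k}(\tau)-p_i(t)|^2+k.$$
Differentiate with respect to the arc length of robot $i+k$. Since $p_{i+k-1}=p_{i+k}+e_{i+k}$,
$$U_k'=2\big(p_{i+k}-p_i(t)\big)\cdot e_{i+k}=U_{k-1}-U_k.$$
As $U_k$ grows at most quadratically,
$$U_k(\tau)=\int_0^\infty e^{-u}\,U_{k-1}(\tau_u)\,du, \tag{21}$$
where robot $i+k$ travels the distance $u$ during $[\tau_u,\tau]$. Because $v_i\ge v_{i+k}$, we have $l(\tau_u)\ge l(\tau)+u$. Starting from (20), induction gives $U_k(\tau)\ge c(l(\tau)+k)-c^2$. At $\tau=t$ this reads
$$|p_{i+k}(t)-p_i(t)|^2\ge(c-1)k-c^2,$$
which settles all $k\ge k_0=(c^2+1)/(c-1)$.

For $1\le k<k_0$, the headings $e_{i+1},\dots,e_{i+k}$ lie within an angle $k_0/(\delta R)\le\pi/3$ of $e_{i+1}$. Their sum $p_i-p_{i+k}$ therefore has length at least $1$. ∎

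*Remark 1 (Off-tracking).* The followers do leave the route, so there is no conflict with the limits on path-error attenuation in [6]. Applying (21) with $i=0$ and with distances measured from $p_n(t)$ shows that follower $n$ stays within $L\sqrt n$ of the route.

## IV. Sharpness and Evaluation

### A. Collisions Below the Threshold

Consider now any predecessor-following law whose trajectories depend continuously on the leader's trajectory over bounded time intervals. The leader moves at a fixed speed in $(0,v_{\max}]$, and the followers start aligned on the initial ray with prescribed gaps. The *pursuit constraints* are
$$p_{n-1}=p_n+\ell_n(t)e_n,\qquad L\le\ell_n\le\bar L,\qquad0\le v_n\le v_{\max}. \tag{22}$$
Constant spacing has $\bar L=L$. The time-headway policy $\ell_n=L+Tv_n$ of [1] has $\bar L=L+Tv_{\max}$.

***Theorem 3.*** *Let $R\ge L$ and $0<\lambda<\frac12\sqrt{L/\bar L}$. For every such law there is an $(R,\lambda)$-clear route on which some follower either violates (22) or occupies the same point as the leader at some time.*

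For the law (2) and large $R/L$, Theorem 1 excludes the first alternative. So a collision occurs for every $\lambda<1/2$.

*Proof. Step 1: a family of routes.* Fix a small angle $\alpha$ and put $\nu=\sin\alpha$. Let $W_\alpha=\{|x_2|\le x_1\tan\alpha\}$, and let $D_r$ be the inscribed disc of radius $r$, centered at $o_r=(r/\nu,0)$. For a large parameter $a$, define the rounded wedges
$$G_r=D_r+W_\alpha=\bigcup_{r'\ge r}D_{r'},\qquad G'=\{|x-o_a|\le\nu a\}+W_{\alpha/2}.$$
Then $G'\subset G_a$, at distance at least $(1-\nu)a$ from $\partial G_a$.

Put $M=2\bar La^2/(1-3\nu)$. The route:

1. arrives along the lower side of $G_a$, where the leader starts at $x_1=M$;
2. rounds the tip and follows the upper side to $x_1=M$;
3. turns clockwise on a circular arc tangent to the upper sides of $G_a$ and $G'$;
4. follows $\partial G'$ inward, around its tip, and out to infinity.

Its curvature tends to zero uniformly as $a\to\infty$.

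To check (4), first take one point on each boundary, both within $\nu M$ of the origin. Then $d\ge(1-\nu)a$ and $l\le(2+O(\alpha))M$. Hence $d\ge2R$ for large $a$, and
$$d^2/l\ge(1-O(\alpha))/(4\bar L)\ge\lambda^2$$
for small $\alpha$.

All other pairs satisfy $d\ge c(\alpha)l$ with $c(\alpha)>0$. For two points on the same boundary, this holds because the headings between them span at most $\pi-\alpha$. Otherwise one point is at least $\nu M$ from the origin, and we rescale by $1/M$. The route then converges, uniformly and in $C^1$ away from the origin, to a fixed curve. That curve consists of four radial pieces in distinct directions and one tangent arc, and its only double point is the origin. This gives the bound.

For these pairs, (4) follows once $l$ exceeds a constant independent of $a$. For smaller $l\ge\pi R$, it follows from (5). So the route is $(R,\lambda)$-clear for all $a\ge a_1$, with $a_1$ large. Suppose that on all these routes (22) holds and no follower meets the leader.

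*Step 2: distant followers stay away from the tip.* By (22), a follower remains in any closed convex set that contains its initial position and its predecessor's trajectory. In particular, all robots remain in $W_\alpha$.

Let $n_*=\lceil2a^2/(1-2\nu)\rceil$, and let $r_0,\dots,r_{n_*}$ increase linearly from $a$ to $a/(1-\nu)$. For large $a$,
$$(r_n+a/n_*)^2\le r_n^2+1. \tag{23}$$
We show by induction that $p_n\in G_{r_n}$ at all times. This is true for $n=0$, and it is true initially for all $n$.

At a point $p_n\in W_\alpha\setminus G_{r_n}$, the distance to $G_{r_n}$ has gradient along $p_n-o$, where $o=o_{r_n}$. So it suffices to show $(p_{n-1}-p_n)\cdot(p_n-o)\le0$. If $p_{n-1}\in G_{r_n}$, this follows from convexity. Otherwise $p_{n-1}\in D_r$ for some $r\in[r_{n-1},r_n]$, so $|p_{n-1}-o|\le r_n+a/n_*$. Then (23) gives
$$2(p_{n-1}-p_n)\cdot(p_n-o)=|p_{n-1}-o|^2-|p_n-o|^2-\ell_n^2\le0.$$
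Consequently all followers $n\ge n_*$ remain in $G_{a/(1-\nu)}$, where $x_1\ge a/\nu$.

*Step 3: the leader gets closer to the tip.* Let $t_*$ be the time at which the leader reaches the tip arc of $G'$. Its abscissa is then $x_*<a/\nu$.

When the leader began piece 3, the followers $n\le n_*$ had $x_1\ge M-n_*\bar L>x_*$. From then until $t_*$, the leader has $x_1\ge x_*$. The quantities $y_n=x_1(p_n)-x_*$ obey $\dot y_n=(v_n/\ell_n)(y_{n-1}-y_n)$, so they stay positive for $1\le n\le n_*$. With Step 2, every follower has $x_1>x_*$ at time $t_*$.

*Step 4: a winding number.* Let $\vartheta_j(t)$ be the continuous argument of $p_0-p_j\ne0$, starting at $\pi-\alpha$. By Step 3,
$$\vartheta_j(t_*)\in(\pi/2,3\pi/2)-2\pi k_j$$
for an integer $k_j$. By continuity, $k_j$ does not depend on $a$.

For fixed $a$, the vector $p_0-p_j$ starts with length at least $j$ and changes by at most $2v_{\max}t_*$. Hence $k_j=0$ for large $j$.

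Now fix $j$ and let $a\to\infty$, so that the route's curvature bound $K$ tends to zero. We claim that $\sup_t|\theta_i-\theta_0|\to0$ for each fixed $i$. By induction, assume $|\theta_{i-1}-\theta_0|\le\eta<\pi/8$. Suppose that $\theta_i-\theta_0$ rises from $2\eta$ to $3\eta$ while staying between these values; the opposite sign is symmetric.

Since $\dot\theta_i=(v_{i-1}/\ell_i)\sin(\theta_{i-1}-\theta_i)$, the heading $\theta_i$ then falls by at least $\sin(\eta)/\bar L$ per unit distance traveled by robot $i-1$. The leader must therefore travel a distance $\Delta\ge\eta/K$. Cut its arc into pieces of length between $\eta/K$ and $2\eta/K$. Robot $i-1$ stays within $i\bar L$ of the leader, so by (5) it travels at least $\Delta/2$ when $K$ is small. The net change in $\theta_i-\theta_0$ is then at most $K\Delta-\Delta\sin(\eta)/(2\bar L)<0$. This contradiction proves the claim.

Since $p_0-p_j=\sum_{i=1}^j\ell_ie_i$, the angle $\vartheta_j$ stays close to $\theta_0$ for large $a$. But $\theta_0(t_*)=\alpha/2-\pi$, so $k_j=1$ for every $j$. This contradicts $k_j=0$ for large $j$. ∎

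### B. Scope of the Guarantees

For the law (2) and large $R/L$, the critical clearance coefficient lies in $[1/2,1]$. In particular, no function of order $o(\sqrt l)$ can replace the square root in (4). This is a worst-case statement, and an individual route that violates (4) may still be safe.

Theorems 1 and 2 concern single-file columns with constant spacing, exact sensing and an aligned start. They do not cover positive time headway, lateral offsets or the finite-bandwidth estimator of [1]. The constants $1/\delta$ and $R_*$ produced by the proofs are very large. They establish the scaling law but are not design values.

## V. Conclusions

This paper showed that predecessor sensing alone keeps every pair of robots apart in an ideal constant-spacing column of any length. The route must turn gently and keep a distance $\max\{2R,\lambda\sqrt{Ll}\}$ from itself, with $\lambda>1$. The same condition gives string stability on curves and input bounds independent of the number of robots. The coefficient is sharp up to a factor of two, and bounded changes of spacing cannot lower the exponent. Open problems include the exact coefficient, practical constants, and sufficiency under time headway or lateral offsets.
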